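# Near-Minimal Neural Network Repair in Polynomial Time, Without Enumerating Linear Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a method for repairing a ReLU network so that it maps given input polytopes into given output polyhedra. The result is again a ReLU network, satisfies the specification exactly, and agrees with the original at every input farther than $\eta$ from all bugs. Its maximum deviation from the original is within a factor $1+\varepsilon$ of the best that any function can achieve. The running time is polynomial in the sizes of the network and the specification, $\log(1/\varepsilon)$ and $\log(1/\eta)$. This strengthens the guarantees of Fu and Li, whose repair is minimal only among affine patches and takes time proportional to the number of buggy linear regions. Requirements may overlap, provided that overlaps do not lower the dimension of the allowed outputs. We prove that neither this proviso nor the factor $1+\varepsilon$ can be dropped, since either change can force a network with exponentially many bits. For classification and range specifications both can be dropped, and we give an explicit, exactly minimal patch.

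## 1 Introduction

A trained deep neural network (DNN) may violate a safety requirement on part of its input space. *Neural network repair* asks for a network that meets the requirement and otherwise behaves as much like the original as possible. Methods with formal guarantees can be divided into three groups.

1. *Weight modification.* Goldberger et al. [7] use a verifier to find small weight changes. APRNN [19] repairs polytopes given by their vertices, and PREPARED [20] handles input polytopes through a linear relaxation. These methods keep the architecture. They may fail to find a repair, and they do not compare the change in the function with the least possible change.

2. *Patch networks.* PRDNN [18] decouples activations from values and loses continuity. REASSURE, by Fu and Li [6], is the work closest to ours. It adds an affine patch on each buggy linear region, and is sound, complete and local. However, its minimality theorem concerns only competitors that are affine on the region. Its running time also counts the buggy regions, of which a single box can contain exponentially many. PatchPro [4] and the local adapters of [3] avoid enumerating regions by training the patch, which is not guaranteed to succeed.

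3. *Constraint layers.* One can append a layer that projects [2, 14], rescales [23] or permutes [12] the output. For general constraints, these layers call a solver, divide, or branch at inference time. The result is therefore not given as a ReLU network.

To our knowledge, no earlier method produces in polynomial time a ReLU network whose deviation is within any fixed factor of the optimum. In this paper we achieve the factor $1+\varepsilon$. The key idea is to *compute the patch from the slack of the specification, at a precision proportional to the current violation*. The linear regions of the network then play no role. Table 1 compares the guarantees. Our contributions are as follows.

- We give a sound, local, $(1+\varepsilon)$-minimal repair in polynomial time. It applies to a class of specifications that includes all those of [6] (Theorems 1–4).
- We give an exactly minimal repair for arbitrary consistent classification and range requirements (Theorem 5).
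- We prove unconditional lower bounds showing that the restrictions in the general result cannot be removed (Theorem 6).

| | This paper | REASSURE | PRDNN | APRNN | PREPARED |
|---|---|---|---|---|---|
| Result is a ReLU DNN | Yes | Yes | No | Yes | Yes |
| Keeps the architecture | No | No | No | Yes | Yes |
| Complete for the problems of [6] | Yes | Yes | No | No | No |
| Polynomial time on a polytope given by inequalities | Yes | No | No | No | Yes |
| Maximum deviation is compared with | All repairs | Affine patches | – | – | – |

*Table 1: Guarantees of repair methods.*

Our construction simulates a Boolean circuit inside a ReLU network, which is a known technique. Fearnley et al. [5] use it to approximate Lipschitz functions with small additive error. Kolman, Koreček and Tiwary [11] use it to compute support functions of integral polytopes exactly. They report concurrent results by Barez and by Black, Hertrich, Kober, Loho and Stargalla. Neither result suffices here. An additive error can violate the specification and disturb correct outputs. For rational polytopes, the circuits of [11] contain a gate that solves a linear program (LP).

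## 2 Background

### 2.1 Deep Neural Networks

A ReLU DNN $f:\mathbb R^m\to\mathbb R^n$ alternates affine maps with the coordinatewise map $\sigma(a)=\max(a,0)$. Its input domain $X$ is a polytope. All data are rational and written in binary, and $\langle\cdot\rangle$ denotes the total number of bits. Inputs are arbitrary real vectors. All norms and distances are $\ell_\infty$, and the distance to the empty set is $\infty$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_J$ for the indicator vector of $J$.

We describe networks as programs made of affine maps, $\min$ and $\max$. The identities $\max(a,b)=b+\sigma(a-b)$ and $a=\sigma(a)-\sigma(-a)$ convert such a program into a ReLU DNN in polynomial time.

### 2.2 Linear Inequalities

**Lemma 1** ([9], [17, Chapter 10]). *There is a polynomial $q$ such that the following holds for every rational system $Mz\le e$, every $K\ge 2^{q(\langle M,e\rangle)}$, and every subsystem $M'z\le e'$.*

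*(a) If $e''$ is real and $Z=\{z:M'z\le e''\}$ is nonempty, then $\operatorname{dist}(z,Z)\le K\|\sigma(M'z-e'')\|$ for all $z$.*

*(b) If $\|\sigma(M'z-e')\|\le 1/K$ for some $z$, then the subsystem is feasible.*

*(c) If the subsystem has a solution that is strict in a possibly empty set $J$ of rows, then it has one of norm at most $K$ with slack at least $1/K$ in those rows.*

Part (a) is Hoffman's bound, with its constant estimated by subdeterminants. Parts (b) and (c) hold because a solvable rational LP has an optimal solution of polynomial size. Apply this to $\min\{\tau\ge0:M'z\le e'+\tau\mathbf 1\}$ and to $\max\{\tau\le1:M'z+\tau\mathbf 1_J\le e'\}$.

### 2.3 Correctness Specification

A specification $\Phi$ is a list of *clauses* $(P_l,Q_l)$, $l=1,\dots,L$, of nonempty polyhedra
$$P_l=\{x:C_lx\le e_l\}\subseteq X,\qquad Q_l=\{y:A_ly\le b_l\}.$$
The allowed outputs at $x$ form the set $Q(x)=\bigcap_{l:\,x\in P_l}Q_l$, where an empty intersection is $\mathbb R^n$. We write $f\models\Phi$ if $f(x)\in Q(x)$ for all $x\in X$. An input with $f(x)\notin Q(x)$ is *buggy*.

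**Definition 1.** $\Phi$ is *consistent* if every $Q(x)$ is nonempty. It is *regular* if, in addition, $\dim Q(x)=\dim Q_l$ whenever $x\in P_l$.

Consistency is necessary for a repair to exist.

**Example 1.** Each of the following conditions implies regularity.

- All $Q_l$ equal one polyhedron $\Phi_{out}$. This includes the area repair of [6], where each $P_l$ is a linear region.
- The $P_l$ are pairwise disjoint. This includes point-wise repair.
- Every $Q(x)$ has an interior point.

### 2.4 Problem Definition

The change that is unavoidable at $x$, and its supremum, are
$$\delta(x)=\operatorname{dist}(f(x),Q(x)),\qquad \mathrm{OPT}=\sup_{x\in X}\delta(x).$$
A continuous repair may also have to change the output next to a bug. We confine this effect to a collar of width $\eta$. Let $Q_\eta(x)$ be the intersection of the $Q_l$ with $\operatorname{dist}(x,P_l)\le\eta$, and put
$$\delta_\eta(x)=\sup_{x'\in X,\ \|x'-x\|\le\eta}\delta(x'),\qquad \mu(x)=\min\{\delta_\eta(x),\ \operatorname{dist}(f(x),Q_\eta(x))\}.$$

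**Definition 2.** An *$(\varepsilon,\eta)$-repair* of $f$ is a ReLU DNN $\widehat f\models\Phi$ such that
$$\|\widehat f(x)-f(x)\|\le(1+\varepsilon)\,\mu(x)\qquad\text{for all }x\in X. \tag{1}$$

Section 4 derives locality, limited side effects and minimality from (1). In the algorithms we take $\varepsilon,\eta\in(0,1]$ to be powers of two.

## 3 Our Approach

We construct $\widehat f=f+h$ in three stages. A *slack network* writes down a linear system $Au\le s(x)$ for the correction $u$. A *solver network* finds a short approximate solution. The *patch network* $h$ turns it into an exactly valid correction.

### 3.1 Motivating Example

Affine patches can be arbitrarily far from minimal, even on one linear region in the plane.

**Example 2.** Let $M\ge2$ be an integer and let $f$ be the identity on the trapezoid $X$ with vertices $(0,\pm1)$ and $(M^2,\pm M)$. Require all outputs to lie in the triangle
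$$Q=\{y:|y_2|\le y_1/M,\ y_1\le M^2\}.$$
The function $\delta$ is convex and at most $1$ at the vertices, so $\mathrm{OPT}\le1$.

Suppose an affine repair $\tilde f$ deviates by less than $M/2$. Then $\tilde f_2(M^2,M)-\tilde f_2(M^2,-M)>M$, and hence $\tilde f_2(0,1)-\tilde f_2(0,-1)>1$. At one of the points $(0,\pm1)$ we get $|\tilde f_2|>1/2$, which forces $\tilde f_1>M/2$. This is a contradiction, since $f_1=0$ there.

Thus every affine patch deviates by at least $M/2$. Our repair deviates by at most $1+\varepsilon$.

### 3.2 Slack Networks

Stack the input rows into $Cx\le e$ and the output rows into $Ay\le b$. Choose a power of two $K\ge\max(2,L)$ such that

- Lemma 1 applies to $Cx\le e$, and to $Ay\le b$ extended by the rows $\pm y_i\le0$;
- $\|b\|$ and the $\ell_1$-norms of the rows of $A$ and $C$ are at most $K$;
- $f$ is $K$-Lipschitz and $\|f\|\le K$ on $X$.

The last condition can be ensured from the norms of the layers and a bounding box of $X$. So $K$ is computable in polynomial time.

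Decreasing $\eta$ only strengthens (1), so we assume $\eta\le K^{-2}$. Set
$$\gamma=3K^6/\eta,\qquad g_l(x)=\|\sigma(C_lx-e_l)\|,\qquad s_l(x)=b_l-A_lf(x)+\gamma g_l(x)\mathbf 1, \tag{2}$$
and stack the $s_l(x)$ into $s(x)$. On $P_l$, the inequality $A_lu\le s_l(x)$ says that $f(x)+u\in Q_l$. Away from $P_l$ it loosens quickly. The slope $\gamma$ is borrowed from the support networks of [6], where finding a sufficient value is left open. For our construction, (2) gives one.

For any vector $s$, define the violation and the least correction by
$$t(s)=\|\sigma(-s)\|,\qquad d(s)=\min\{\|u\|:Au\le s\}.$$
If $Au\le s$ is feasible, the bound on the rows and Lemma 1(a) give
$$t(s)/K\le d(s)\le K\,t(s). \tag{3}$$

**Lemma 2 (Slack Network).** *Let $\Phi$ be consistent and $x\in X$.*

*(a) The system $Au\le s(x)$ is feasible, and $d(s(x))\le\mu(x)\le2K$.*

*(b) Let $J$ be a set of output rows. Suppose that for every $x'\in X$, some point of $Q(x')$ is strict in all rows of $J$ that belong to clauses with $x'\in P_l$. Then some $c$ satisfies $\|c\|\le2K$ and $Ac\le s(x)-\mathbf 1_J/K$.*

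### 3.3 Solver Networks

The next lemma lets a network average the values of a Boolean circuit over nearby points of an exponentially large grid. The output is a true convex combination, so it inherits every convex constraint that those values satisfy.

**Lemma 3 (Interpolation).** *Let a Boolean circuit compute $\Psi:\{0,\dots,2^p\}^k\to\mathbb Z^n$. In time polynomial in $k$, $p$ and the size of the circuit, one can build a ReLU DNN $I$ such that, for all $t\ge0$ and $z\in[0,2^p]^k$,*
$$I(t,tz)\in t\cdot\operatorname{conv}\{\Psi(v):\|v-z\|<1\}.$$

Lemma 3 is a variant of tools in [11, Section 3], where bits are carried at a real scale that vanishes wherever they would jump. We give a direct proof using the folding map [21] and the Union Jack triangulation [22]. Applying the lemma to a circuit for linear programming gives the solver.

**Lemma 4 (Solver Network).** *Given a rational $\theta\in(0,1]$, one can build, in time polynomial in $\langle A\rangle$, $\log K$ and $\langle\theta\rangle$, a ReLU DNN $U_\theta$ such that*
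$$\|U_\theta(s)\|\le d(s),\qquad A\,U_\theta(s)\le s+\theta\,t(s)\mathbf 1$$
*for every real $s$ for which $Au\le s$ is feasible.*

### 3.4 Patch Networks

We remove the error $\theta\,t(s)$ in two ways. Inequalities are tightened before the solver runs, and equations are restored afterwards.

Let $\pi_l$ be the orthogonal projection onto the affine hull of $Q_l$. Before choosing $K$, rewrite $Q_l$ using two kinds of rows:

- the *equality rows* $\pm(y-\pi_l(y))\le0$;
- a *proper row* $a^\top\pi_l(y)\le\beta$ for each original row $a^\top y\le\beta$ that is not tight on all of $Q_l$.

Group the clauses according to the affine hull of $Q_l$. For one group, let $\pi$ be the common projection and $J$ the set of proper rows, and form $A$ and $s(x)$ from the clauses of that group. With $\tau=\varepsilon/(3K^3)$, the patch of the group is
$$\begin{aligned}
u&=U_{\tau/2}\big(s(x)-\tau\,t(s(x))\mathbf 1_J\big),\\
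w&=f(x)+u-\pi(f(x)+u),\qquad \kappa=\gamma\min_l g_l(x),\\
h(x)&=u-\sigma(w-\kappa\mathbf 1)+\sigma(-w-\kappa\mathbf 1).
\end{aligned}\tag{4}$$

**Algorithm 1.** *Input:* $f$, a regular specification $\Phi$, $\varepsilon$ and $\eta$.

1. Rewrite the $Q_l$ and group the clauses as above.
2. Compute $K$ for the whole specification, and replace $\eta$ by $\min(\eta,K^{-2})$.
3. Build the patch (4) for each group.
4. Return $\widehat f$, the sum of $f$ and all the patches.

## 4 Theoretical Guarantees

In Theorems 1–4, $f$ is any ReLU DNN, $\Phi$ is any regular specification, and $\widehat f$ is the output of Algorithm 1. The proofs are in the Appendix.

### 4.1 Soundness & Completeness

**Theorem 1 (Soundness and Completeness).** *Algorithm 1 always returns a ReLU DNN, and $\widehat f\models\Phi$.*

### 4.2 Limited Side Effect

**Theorem 2 (Limited Side Effect).** *The network $\widehat f$ satisfies (1). In particular, $\widehat f(x)=f(x)$ at each $x\in X$ for which*

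1. *no buggy input lies within distance $\eta$ of $x$, or*
2. *$f(x)\in Q_l$ for every clause with $\operatorname{dist}(x,P_l)\le\eta$.*

In the area repair problem of [6], every output that lies in $\Phi_{out}$ is therefore preserved exactly. This holds even inside a buggy linear region.

### 4.3 Minimum Repair

**Theorem 3 (Minimum Repair).** *For every function $\tilde f\models\Phi$, continuous or not,*
$$\max_{x\in X}\|\widehat f(x)-f(x)\|\le(1+\varepsilon)\,\mathrm{OPT}\le(1+\varepsilon)\sup_{x\in X}\|\tilde f(x)-f(x)\|.$$
*If all $Q_l$ are equal, then also $\|\widehat f(x)-f(x)\|\le(1+\varepsilon)\|\tilde f(x)-f(x)\|$ at every $x\in\bigcup_lP_l$.*

### 4.4 Efficiency

**Theorem 4 (Polynomial-Time Efficiency).** *Algorithm 1 is deterministic and runs in time polynomial in $\langle f\rangle$, $\langle X,\Phi\rangle$, $\log(1/\varepsilon)$ and $\log(1/\eta)$.*

Deciding whether $f$ has a bug is NP-hard [10]. There is no conflict, because the algorithm neither looks for bugs nor computes $\mathrm{OPT}$. If $f$ is already correct, the patch vanishes on $X$.

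### 4.5 Exact Minimality

An *order specification* is one whose output rows all have the form $y_i-y_j\le\beta$ or $\pm y_i\le\beta$. This covers classification with or without a margin, output ranges and point-wise targets. It includes every experiment in [6].

**Theorem 5 (Exact Repair).** *For every consistent order specification, regular or not, a $(0,\eta)$-repair can be built in time polynomial in $\langle f\rangle$, $\langle X,\Phi\rangle$ and $\log(1/\eta)$. Its maximum deviation equals $\mathrm{OPT}$. The patch is computed from $x$ and $f(x)$ by affine maps and $O(n^3+R)$ binary $\min$ and $\max$ gates, where $R$ is the total number of rows in $\Phi$.*

Theorem 5 does not extend to general polyhedra.

**Theorem 6 (Lower Bounds).** *For each $m\ge3$ there are instances with $X=[0,1]^m$, of size polynomial in $m$, with the following properties.*

*(a) The network $f$ is affine, $\Phi$ has one clause, and some ReLU repair attains $\mathrm{OPT}$. For every $\varepsilon\ge0$, each ReLU DNN $\tilde f\models\Phi$ with maximum deviation at most $(1+\varepsilon)\mathrm{OPT}$ has*
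$$\langle\tilde f\rangle\ge\min\{\log_2(1/\varepsilon),\,2^m\}.$$

*(b) $\Phi$ has $2m+1$ clauses and is satisfied by some ReLU DNN, but each ReLU DNN $\tilde f\models\Phi$ has $\langle\tilde f\rangle\ge2^m$.*

By (a) with $\varepsilon=0$, no polynomial-time algorithm solves minimal area repair exactly, even on one linear region. The word "minimal" in the completeness theorem of [6] must therefore be read as minimal among affine patches. Part (a) also shows that the size has to grow with $\log(1/\varepsilon)$. By (b), regularity cannot be weakened to consistency in Theorems 1–4.

## 5 Discussion

### 5.1 Parameter Overhead

The patch of Theorem 5 is a short explicit formula whose gate count does not depend on $f$. The general patch depends on $f$ only through its output and the number $K$. However, it contains copies of a circuit for linear programming, so its size is a large polynomial. We regard it as a complexity result and report no experiments.

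### 5.2 Scope of the Guarantees

All guarantees assume exact arithmetic at inference time, and the patches may be steep. Algorithm 1 assumes regularity and does not test it. When an affine patch happens to be optimal, our general patch may be worse by the factor $1+\varepsilon$. Theorem 6 counts bits, and says nothing about the number of neurons when arbitrary real weights are allowed.

## 6 Conclusion

A ReLU network can be repaired on whole polytopes in polynomial time, with exact soundness and a deviation within $1+\varepsilon$ of that of any other repair. Exact minimality is cheap for order specifications and can require exponentially many bits in general. It remains to find a solver network for general polyhedra that is small enough for practical use.

## 7 Appendix

### 7.1 Proofs of Lemmas

**Proof of Lemma 2.** By Lemma 1(c), every $Q(x')$ has a point of norm at most $K$. Hence $\mu(x)\le\delta_\eta(x)\le2K$.

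Call clause $l$ *near* if $g_l(x)\le\eta/K$, and *far* otherwise. If $l$ is far and $\|u\|\le2K$, then
$$s_l(x)-A_lu\ge(3K^5-K-3K^2)\mathbf 1\ge\mathbf 1.$$
So for such $u$ only the near clauses need checking. If there are none, $u=c=0$ proves both parts.

Otherwise number the near clauses $1,\dots,r$ so that $g_1\le\dots\le g_r$, where $g_l=g_l(x)$. By Lemma 1(b) and (a), for each $j\le r$ there is a point
$$x_j\in P_1\cap\dots\cap P_j\qquad\text{with}\qquad\|x_j-x\|\le Kg_j\le\eta.$$
Let $Q^*=Q_1\cap\dots\cap Q_r$. This set contains both $Q(x_r)$ and $Q_\eta(x)$.

*Part (b).* The hypothesis at $x_r$ and Lemma 1(c) give $y\in Q^*$ with $\|y\|\le K$ and slack at least $1/K$ in the near rows of $J$. Take $c=y-f(x)$.

*Part (a).* The set $Q^*$ is nonempty, so it has a point of norm at most $K$. If $y$ is a point of $Q^*$ closest to $f(x)$, then $u=y-f(x)$ has norm at most $2K$ and satisfies $Au\le s(x)$. Therefore $d(s(x))\le\operatorname{dist}(f(x),Q_\eta(x))$.

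It remains to prove $d(s(x))\le\delta_\eta(x)$. Define
$$D_j=\{u:\|u\|\le\delta_\eta(x),\ f(x_j)+u\in Q_1\cap\dots\cap Q_j\}.$$
Each $D_j$ is nonempty because $\delta(x_j)\le\delta_\eta(x)$. Choose any $u_r\in D_r$ and work downwards.

Suppose $u_j\in D_j$ with $j\ge2$. Since $\|x_j-x_{j-1}\|\le2Kg_j$, the vector $u_j$ violates the inequalities defining $D_{j-1}$ by at most $2K^3g_j$. Lemma 1(a) gives $u_{j-1}\in D_{j-1}$ with $\|u_{j-1}-u_j\|\le2K^4g_j$.

The $g_j$ are nondecreasing and $r\le K$, so $\|u_1-u_l\|\le2K^5g_l$ for all $l\le r$. Also $\|f(x)-f(x_l)\|\le K^2g_l$ and $f(x_l)+u_l\in Q_l$. Hence
$$A_l(f(x)+u_1)-b_l\le K(K^2+2K^5)g_l\mathbf 1\le\gamma g_l\mathbf 1.$$
Thus $Au_1\le s(x)$, and $\|u_1\|\le\delta_\eta(x)$. ∎

**Proof of Lemma 3.** We describe the network for $t=1$. Replacing each additive constant $c$ by $ct$ gives a network without biases, so that $I(t,tz)=t\,I(1,z)$ for all $t\ge0$.

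*Step 1: weights and grid points.* On $[0,2^p]$ define
$$T_p(\xi)=\xi,\qquad T_{a-1}(\xi)=\min\{T_a(\xi),\,2^a-T_a(\xi)\}\quad(a=p,\dots,1).$$
Each $T_a$ is $1$-Lipschitz, takes values in $[0,2^a]$, and maps integers to integers. Each step preserves the distance to $2\mathbb Z$, so $T_0(\xi)=\operatorname{dist}(\xi,2\mathbb Z)$.

Compute $r_i=T_0(z_i)$, and sort these numbers with $\min$ and $\max$ gates into $\rho_1\ge\dots\ge\rho_k$. Put $\rho_0=1$, $\rho_{k+1}=0$ and $\lambda_j=\rho_j-\rho_{j+1}$. The weights $\lambda_0,\dots,\lambda_k$ are nonnegative and sum to $1$.

Suppose $\lambda_j>0$. For each $i$, exactly one of $r_i\ge\rho_j$ and $r_i\le\rho_{j+1}$ holds. Let $v_{ji}$ be the odd integer nearest to $z_i$ in the first case, and the nearest even integer in the second. Its distance from $z_i$ is $1-r_i$ or $r_i$, respectively. In both cases
$$|z_i-v_{ji}|\le1-\lambda_j<1. \tag{5}$$
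In particular $v_j\in\{0,\dots,2^p\}^k$.

*Step 2: computing $\lambda_jv_j$.* Fix $i$ and $j$, and write $\lambda=\lambda_j$. The network computes
$$W_0=\min\{\lambda,\ \sigma(r_i-\rho_{j+1})\},$$
$$W_a=W_{a-1}+\min\{2^a\lambda-2W_{a-1},\ 2^a\sigma(T_a(z_i)-2^{a-1})\}\quad(a=1,\dots,p).$$
If $\lambda=0$, all $W_a$ vanish. Otherwise write $v=v_{ji}$. We claim that $W_a=\lambda T_a(v)$.

For $a=0$ this follows from the definition of $v$. Assume it for $a-1$. The first argument of the minimum is then $2\lambda(2^{a-1}-T_{a-1}(v))$, which lies in $[0,2^a\lambda]$. There are three cases.

- If $T_a(v)\le2^{a-1}-1$, the second argument is $0$ by (5). So $W_a=W_{a-1}=\lambda T_a(v)$.
- If $T_a(v)=2^{a-1}$, the first argument is $0$, with the same conclusion.
- If $T_a(v)\ge2^{a-1}+1$, the second argument is at least $2^a\lambda$ by (5). So $W_a=\lambda(2^a-T_{a-1}(v))=\lambda T_a(v)$.

This proves the claim, and $W_p=\lambda v$.

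*Step 3: running the circuit.* Start with $W=W_p$. For $a=p,\dots,0$, compute
$$B_a=\min\{\lambda,\ \sigma(W-(2^a-1)\lambda)\}$$
and replace $W$ by $W-2^aB_a$. When $\lambda>0$, the ratio $W/\lambda$ is always an integer, so $B_a$ is $\lambda$ times the $a$-th bit of $v$.

On the values $\{0,\lambda\}$, the gates AND, OR and NOT are $\min$, $\max$ and $B\mapsto\lambda-B$. Run the circuit in this way on the bits of $v_j$, with output in two's complement. A fixed linear map of the output wires gives $\lambda_j\Psi(v_j)$. When $\lambda_j=0$, every wire is $0$. Summing over $j=0,\dots,k$ gives the required convex combination. ∎

**Proof of Lemma 4.** Let $A$ have $k$ rows. Let $N$ be the least power of two with $N\ge(K+2)/\theta$, and let $2^p=2K^2N$. For $v\in\{0,\dots,2^p\}^k$ consider the LP
$$\min\{\|u\|:\ Au\le v+(1-N)\mathbf 1,\ \|u\|\le KN\}. \tag{6}$$
Solve it with a fixed polynomial-time algorithm [17, Chapter 13]. Let $\Psi(v)$ be the solution with each coordinate rounded toward zero, or $0$ if (6) is infeasible. The standard simulation of algorithms by circuits yields a Boolean circuit for $\Psi$ in polynomial time. With $I$ from Lemma 3 and $t=t(s)$, define
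$$\bar s=\min\{s,\,K^2t\mathbf 1\},\qquad U_\theta(s)=\tfrac1N\,I\big(t,\ N(\bar s+t\mathbf 1)\big).$$

If $t=0$, then $s\ge0$, $\bar s=0$ and $U_\theta(s)=0$, as required. Otherwise we may assume $t=1$ by positive homogeneity. Then $z=N(\bar s+\mathbf 1)$ lies in $[0,2^p]^k$.

Let $u^*$ attain $d(s)$. By (3), $\|u^*\|\le K$, so $Au^*\le K^2\mathbf 1$ and hence $Au^*\le\bar s$. Let $v$ be any grid point with $\|v-z\|<1$. Then $Nu^*$ is feasible for (6). Rounding toward zero does not increase the norm, and changes each row by at most $K$. Therefore
$$\|\Psi(v)\|\le N\,d(s),\qquad A\Psi(v)\le v+(1-N+K)\mathbf 1\le Ns+(K+2)\mathbf 1.$$
Both bounds survive convex combinations. Dividing by $N$ completes the proof. ∎

### 7.2 Proofs of Theorems

We prove Theorems 1 and 2 together, since both follow from one analysis of (4).

**Proof of Theorems 1 and 2.** Every step of Algorithm 1 is defined for every regular $\Phi$, and (4) uses only affine maps, $\min$ and $\max$. So the output is a ReLU DNN.

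*Part 1: a single group.* Let $x'\in P_l$. By regularity, $Q(x')\subseteq Q_l$ has the same affine hull as $Q_l$. A relative interior point of $Q(x')$ is therefore in the relative interior of $Q_l$, and is strict in its proper rows. Thus Lemma 2(b) applies to $J$.

Fix $x\in X$, and write $s=s(x)$, $t=t(s)$, $d=d(s)$ and $s'=s-\tau t\mathbf 1_J$. By (3) and Lemma 2(a), $t\le Kd\le2K^2$. Hence $\alpha=K\tau t$ lies in $[0,1]$. Let $u^*$ attain $d$, and let $c$ be as in Lemma 2(b). The vector $u'=(1-\alpha)u^*+\alpha c$ satisfies
$$Au'\le s',\qquad\|u'\|\le d+2K^2\tau t.$$
Also $t(s')\le2t$. By Lemma 4, the vector $u$ in (4) satisfies
$$\|u\|\le d+2K^2\tau t,\qquad Au\le s+\tau t(\mathbf 1-\mathbf 1_J). \tag{7}$$

The equality rows of clause $l$ in (7) say that $\|w\|\le\gamma g_l(x)+\tau t$. This holds for every $l$, so $\|w\|\le\kappa+\tau t$. Each coordinate of $h(x)-u$ has absolute value $\sigma(|w_i|-\kappa)\le\tau t$. Therefore
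$$\|h(x)\|\le d+(2K^2+1)\tau t\le(1+3K^3\tau)\,d\le(1+\varepsilon)\mu(x).$$

Now let $x\in P_l$. Then $g_l(x)=\kappa=0$, so $h(x)=u-w$ and $\widehat f(x)=\pi(f(x)+u)$. This point satisfies the equality rows. By (7), $f(x)+u$ satisfies the proper rows of clause $l$. So does its projection, because $\pi\circ\pi=\pi$. Hence $\widehat f(x)\in Q_l$.

*Part 2: several groups.* If $P_l$ and $P_{l'}$ share a point $x'$, then $Q_l$ and $Q_{l'}$ both have the affine hull of $Q(x')$. So intersecting clauses lie in the same group, and each group is itself a regular specification.

If $P_l$ and $P_{l'}$ are both within distance $\eta$ of $x$, then $g_l(x),g_{l'}(x)\le K\eta\le1/K$. By Lemma 1(b) they intersect. Thus at most one group has a clause within $\eta$ of $x$. For that group, if it exists, $Q(x)$ and $\mu(x)$ are the same as for all of $\Phi$. Every other group has $\mu(x)=0$, so its patch vanishes at $x$ by Part 1. This proves $\widehat f\models\Phi$ and (1).

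The two cases listed in Theorem 2 are those in which one of the two terms defining $\mu(x)$ is zero. ∎

**Proof of Theorem 3.** We have $\mu(x)\le\delta_\eta(x)\le\mathrm{OPT}$. Since $\tilde f(x)\in Q(x)$, we also have $\delta(x)\le\|\tilde f(x)-f(x)\|$. With (1), this gives the first claim. If all $Q_l$ are equal and $x\in\bigcup_lP_l$, then $Q_\eta(x)=Q(x)$. Hence $\mu(x)\le\delta(x)$, which gives the second. ∎

**Proof of Theorem 4.** Linear programming finds the rows that are tight on all of $Q_l$. Gaussian elimination then gives the projections and the groups. The numbers $K$, $\gamma$ and $\tau$ have polynomially many bits. There are at most $L$ groups, and each needs one network from Lemma 4 and polynomially many further gates. ∎

**Proof of Theorem 5.** Keep the original rows, treat all clauses together, and form $s(x)$ by (2). We construct a network $U$ with $AU(s)\le s$ and $\|U(s)\|\le d(s)$ for every feasible $s$. By Lemma 2(a), $f+U\circ s$ is then a $(0,\eta)$-repair. Its maximum deviation equals $\mathrm{OPT}$ as in the proof of Theorem 3.

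We use the classical shortest-path solution of difference constraints, run as a network (compare [8]). Put $u_0=0$. Every row then reads $u_i-u_j\le s_a$ with $i,j\in\{0,\dots,n\}$. Regard it as an arc from $i$ to $j$ of length $s_a$. Feasibility excludes negative cycles.

The Floyd–Warshall recurrence computes all shortest-path lengths $D_{ij}$, with $D_{ii}=0$, using additions and $O(n^3+R)$ minima. Which entries are infinite at each stage depends only on $A$, and we omit those terms throughout.

Every solution satisfies $u_i-u_j\le D_{ij}$. Hence
$$d^*=\max\Big\{0,\ \max_{i,j\ge1}(-D_{ij}/2),\ \max_{i\ge1}(-D_{i0}),\ \max_{j\ge1}(-D_{0j})\Big\}\le d(s).$$
For $i=0,\dots,n$ define
$$U_i=\min\Big\{D_{i0},\ \min_{j\ge1}(D_{ij}+d^*)\Big\}.$$
Then $U_0=0$, because $D_{0j}+d^*\ge0$. For an arc from $i$ to $j$ of length $s_a$, the triangle inequality gives $U_i\le s_a+U_j$. For $i\ge1$, the term $j=i$ gives $U_i\le d^*$, and the definition of $d^*$ gives $U_i\ge-d^*$. So $U=(U_1,\dots,U_n)$ is as required. The functions $g_l$ add $O(R)$ gates. ∎

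**Proof of Theorem 6.** We force the network to divide by every integer up to $2^m$. The polytope uses McCormick's inequalities for a product [13]. A similar divisibility argument appears in proof complexity [1].

Let $D$ be the product of the denominators of all parameters of $\tilde f$. Then $\langle\tilde f\rangle\ge\log_2D$. By induction over the layers, $\tilde f$ maps integer inputs into $D^{-1}\mathbb Z^n$.

Write outputs as $y=(z,z',w,\xi)\in\mathbb R^{3m+1}$. Let $Q$ be the set of $y\in[0,1]^{3m+1}$ with
$$z'=z,\qquad w_i\le z_i,\qquad\xi-1+z_i\le w_i\le\xi,\qquad\xi+\sum_{i=1}^m2^{i-1}w_i=1.$$
For $z\in\{0,1\}^m$ these conditions force $w_i=z_i\xi$. So $Q$ has exactly one point $y(z)$ with first block $z$, and its last coordinate is
$$\xi=\frac1{1+\sum_i2^{i-1}z_i}.$$
As $z$ varies, the denominator takes all the values $1,\dots,2^m$. Nair [15] proved that $\operatorname{lcm}(1,\dots,N)\ge2^N$ for $N\ge7$. Consequently,
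$$\tilde f(x)=y(x)\text{ for all }x\in\{0,1\}^m\quad\Longrightarrow\quad\log_2D\ge2^m. \tag{8}$$

Triangulate the cube without new vertices, and let $F$ interpolate the values $y(x)$ linearly on each simplex. By convexity $F(x)\in Q$, and the first block of $F(x)$ is $x$. A continuous piecewise linear function on a convex domain is a maximum of minima of its affine pieces [16]. Applied to each coordinate, this shows that $F$ is computed on $X$ by a rational ReLU DNN.

*Part (a).* Take the single clause $(X,Q)$ and $f(x)=(x+\mathbf 1,\,x-\mathbf 1,\,0,\,0)$. For $y\in Q$ we have
$$\|y-f(x)\|=1+\|z-x\|.$$
So $\mathrm{OPT}=1$, and $F$ attains it. Let $\tilde f\models\Phi$ deviate by at most $1+\varepsilon$. If $\varepsilon D\ge1$, then $\langle\tilde f\rangle\ge\log_2(1/\varepsilon)$. Otherwise let $x\in\{0,1\}^m$, and let $z$ be the first block of $\tilde f(x)$. Then $z-x\in D^{-1}\mathbb Z^m$ and $\|z-x\|\le\varepsilon<1/D$. Hence $z=x$ and $\tilde f(x)=y(x)$, so (8) applies.

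*Part (b).* Take the clause $(X,Q)$ together with the clauses
$$\big(\{x\in X:x_i=\beta\},\ \{y:z_i=\beta\}\big),\qquad i=1,\dots,m,\quad\beta\in\{0,1\}.$$
The network $F$ satisfies them all. Any network that satisfies them equals $y(x)$ at every binary $x$, so (8) applies again. ∎
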